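\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Emulating spatial extremes with logarithmically many latent variables and replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational autoencoders for spatial extremes generate fields at many thousands of sites from a few hundred latent variables, after training on a few hundred replicates. General guarantees have required both numbers to grow at least linearly with the number of sites $n$. We show that the Fr\'echet nugget built into these models reduces both to order $\log n$. This holds for any field with such a nugget under tail bounds on its margins and its noise-free spatial maximum. No smoothness, sparsity or extremal dependence class is assumed. A single emulator reproduces the probability of exceeding every high threshold surface, and even the whole law of the exceedances in total variation. For max-stable fields the approximation holds at arbitrarily long return periods. We also find the sharp orders for exceedance probabilities at fixed return periods. With tail index $\alpha$, noise-free extremal coefficient $\theta$ and error $\delta$, the optimal latent dimension is $\theta^{1/\alpha}\delta^{-\max(2,1/\alpha)}\log n$, up to powers of $\log(1/\delta)$. The minimax number of replicates is $\theta^{1/\alpha}\delta^{-2-1/\alpha}\log n$, up to constants. Without the nugget, both can be nearly linear in $n$.
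\end{abstract}

\section{Introduction}
Risk assessment asks many questions of one spatial field: whether a region passes a critical level, how large the affected area is, and which region is most exposed. The regions and thresholds are often chosen after looking at the data. A useful emulator must therefore be accurate for all of them at once, and an affordable one must be driven by few latent variables.

\citet{zhang} proposed such an emulator, the XVAE. Its decoder multiplies a low-rank field by independent Fr\'echet noise, which we call the nugget. They emulate Red Sea surface temperatures at $n=16{,}703$ sites with $K=243$ latent variables, using $m=372$ monthly maxima. Their theory describes the tail dependence of the decoder, while the evidence that it can emulate other fields is empirical. This leaves a basic question open. Can $K\ll n$ and $m\ll n$ suffice for the full joint tail of a field that was not generated by a low-rank model?

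We show that they can, and that the nugget is the reason. There are three main results. First, a field with a nugget and a bounded noise-free extremal coefficient has an emulator with $O(\log n)$ latent variables. If the field is an infinite-rank version of the max-infinitely divisible (max-id) model of \citet{zhang}, the emulator is itself an XVAE decoder. Second, the dimension that we obtain is optimal in $n$, in the extremal coefficient and, up to logarithms, in the accuracy, whatever prior is put on the latent variables. Third, an explicit encoder--decoder learns the joint tail from $O(\log n)$ replicates, at the exact minimax order. Both upper bounds extend to total variation, so they cover the shape, area and magnitude of the exceedances.

Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:meth} defines the fields and states the results, Section~\ref{sec:app} applies them to standard models, and Section~\ref{sec:conc} discusses their limits. All proofs are in the Appendix.

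\section{Background}\label{sec:back}
Throughout, $n\ge2$, $\alpha\in(0,1)$, $\alpha_0>0$ and $\delta\in(0,1/2)$. The positive constants $c$ and $C$ depend only on $\alpha$ and may change from line to line. We write $\nu(f)=\int f\,{\rm d}\nu$.

\subsection{Low-rank models for spatial extremes}
Let $\epsilon_1,\ldots,\epsilon_n$ be independent with $\Pr(\epsilon_j\le x)=\exp(-x^{-1/\alpha_0})$. An \emph{emulator of rank $K$} is a random vector
\begin{equation}\label{eq:emu}
X'_j=\epsilon_j\Big(\sum_{k=1}^K a_{kj}Z_k\Big)^{\alpha_0},\qquad j=1,\ldots,n,
\end{equation}
where the basis vectors $a_k\in[0,\infty)^n$ are fixed and $Z\in[0,\infty)^K$ is independent of the noise. The law of $Z$, the prior, is arbitrary. We call \eqref{eq:emu} an \emph{XVAE decoder} if the $Z_k$ are independent exponentially-tilted positive-stable variables \citep{hougaard}, that is,
\[
\E e^{-uZ_k}=\exp\{-\phi_{\gamma_k}(u)\},\qquad \phi_\gamma(u)=(\gamma+u)^\alpha-\gamma^\alpha,\quad\gamma\ge0 .
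\]
Up to a sitewise scale factor, this is the model of \citet{zhang} with unrestricted basis functions. Untilted variables ($\gamma_k=0$) create asymptotic dependence, and tilted ones do not. The model extends those of \citet{reich} and \citet{bopp}. \citet{morris} estimate the basis functions from data, and \citet{oesting} studies the max-stable processes of infinite rank.

\subsection{Approximation and estimation in high dimensions}
Finite-rank models are dense among max-stable laws of fixed dimension \citep{fougeres}. A max-stable exponent function is a mixture of seminorms, so sparsification theorems such as that of \citet{jlls} give a rank roughly linear in $n$. Latent factor methods \citep{boulin} take a low rank as an assumption. For estimation, nonparametric bounds on the full tail dependence function require a sample size polynomial in $n$ \citep{goix,bucher}. \citet{bucher} obtain logarithmic dependence on $n$ for collections of low-dimensional margins. Our guarantees cover thresholds that involve all $n$ sites.

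The closest mathematical results concern binary data. \citet{liberty} show that $O(k\delta^{-2}\log n)$ sampled rows preserve the frequencies of all sets of $k$ attributes, and that no essentially shorter description exists; see also \citet{chier}. Our upper bounds use the nugget to write an event involving all sites as an exact average of events involving few. This is a Poisson form of Maurey's empirical method \citep{pisier}, combined with importance sampling in the manner of \citet{langberg}. Our lower bounds on the rank are encoding arguments, like those of \citet{liberty} and \citet{larsen}. Our estimator is related to the smoothed tail estimators that \citet{kiriliouk} study in fixed dimension.

\section{Methodology}\label{sec:meth}
\subsection{Fields with a nugget}
The target field is
\begin{equation}\label{eq:field}
X_j=\epsilon_jY_j^{\alpha_0},\qquad j=1,\ldots,n,
\end{equation}
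where $Y\in(0,\infty)^n$ is independent of the noise. A \emph{threshold surface} is a vector $x\in(0,\infty]^n$; taking $x_j=\infty$ removes site $j$. We always write $t_j=x_j^{-1/\alpha_0}$. The exceedance probability and the exponent function are
\[
p(x)=\Pr(X_j>x_j\text{ for some }j)=1-\E e^{-\ip tY},\qquad V(t)=-\log\E e^{-\ip tY}.
\]
Primes denote the same quantities for an emulator. Let $d_x(X,X')$ be the total variation distance between the laws of the censored fields $\max(X,x)$ and $\max(X',x)$. It bounds the error in the probability of every event determined by the locations and values of the exceedances. In particular, $|p'(x)-p(x)|\le d_x(X,X')$.

We work in three nested settings, each with an associated measure $\nu$.
\begin{enumerate}
\item[(G)] \emph{General fields.} The vector $Y$ is arbitrary and $\nu$ is its law.
\item[(M)] \emph{Max-id mixtures.} Here $V(t)=\int\phi_\gamma(\ip at)\,\mu({\rm d}a,{\rm d}\gamma)$ for a $\sigma$-finite measure $\mu$, and $\nu$ is the L\'evy measure of $Y$. Thus $\nu=\int\nu_{a,\gamma}\,{\rm d}\mu$, where $\nu_{a,\gamma}$ is the image of $\alpha z^{-1-\alpha}e^{-\gamma z}{\rm d}z/\Gamma(1-\alpha)$ under $z\mapsto za$.
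\item[(S)] \emph{Max-stable fields.} This is (M) with $\gamma\equiv0$, the class studied by \citet{oesting}.
\end{enumerate}
For a level $v\in(0,1/2]$, define $\tau_j=\tau_j(v)$ by $\E e^{-\tau_jY_j}=1-v$, so that $\tau_j^{-\alpha_0}$ is the $(1-v)$-quantile of $X_j$. Put $\|y\|_v=\max_j\tau_jy_j$. The \emph{noise-free extremal coefficient} is
\begin{equation}\label{eq:theta}
\Theta(v)=\sup_{0<s\le1}\frac1{vs^\alpha}\int\big(1-e^{-s\|y\|_v}\big)\,\nu({\rm d}y)\ \ge1 .
\end{equation}
To interpret it in setting (G), replace all the $\epsilon_j$ by one common variable. The integral is then the probability that some site exceeds $s^{-\alpha_0}$ times its return level. For estimation we also need the marginal tail bound
\begin{equation}\label{eq:marg}
1-\E e^{-s\tau_jY_j}\le3vs^\alpha,\qquad0<s\le1,\quad j=1,\ldots,n.
\end{equation}

\begin{proposition}\label{prop:theta}
\begin{enumerate}[(a)]
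\item In setting (M), condition \eqref{eq:marg} holds and $\Theta(v)=v^{-1}\int\phi_\gamma(\|a\|_v)\,{\rm d}\mu$. This is at least the coefficient of the same field in setting (G).
\item In setting (S), $\Theta(v)\le2\int\max_jW_j\,{\rm d}\mu$, where $W_j=a_j^\alpha/\int a_j^\alpha\,{\rm d}\mu$.
\item In setting (G), a field of rank $K$ that satisfies \eqref{eq:marg} has $\Theta(v)\le3K$.
\end{enumerate}
\end{proposition}

The integral in (b) is the classical extremal coefficient of the max-stable vector with spectral functions $W$. It counts the effectively independent parts of the domain, and for a continuous process on a compact domain it stays bounded as the grid is refined. By (c), a bound on $\Theta$ is necessary for a low rank. The next theorem gives a converse.

\subsection{The latent dimension}
Define
\[
\kappa(\delta)=\begin{cases}\delta^{-2},&\alpha>1/2,\\ \delta^{-2}\log^3(2/\delta),&\alpha=1/2,\\ \delta^{-1/\alpha},&\alpha<1/2.\end{cases}
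\]

\begin{theorem}\label{thm:upper}
Fix a return period $T\ge2$, let $H=\lfloor\log_2T\rfloor$, and suppose that $\Theta(v)\le\theta$ for $1/T\le v\le1/2$.
\begin{enumerate}[(a)]
\item There is an emulator of rank
\begin{equation}\label{eq:rank}
K\le C\,\theta^{1/\alpha}\kappa(\delta)\,H\log(nH)
\end{equation}
such that $|p'(x)-p(x)|\le\delta p(x)$ for every $x$ with $1/T\le p(x)\le1/2$.
\item If $\log(nH)$ in \eqref{eq:rank} is replaced by $\log(nH)+\exp\{C(\theta/\delta)^{1/\alpha}\}$, the emulator can be chosen so that $d_x(X,X')\le\delta p(x)$ for all these $x$.
\item In setting (M), the emulator is an XVAE decoder, and each $(a_k,\gamma_k)$ is a positive multiple of a point in the support of $\mu$. In setting (S) one can take $H=1$. Then (a) holds for every $x$, and (b) for every $x$ with $p(x)\le1/2$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:upper}. By (c), compactly supported basis functions keep their supports, and untilted variables stay untilted.

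\begin{remark}
Part (a) covers the dependence diagnostics of \citet{zhang}. By inclusion--exclusion, for $1/T\le1-u\le1/4$, the probability that two sites both exceed the target's $u$-quantiles is matched to within $4\delta(1-u)$. This controls all the coefficients $\chi_{ij}(u)$, and hence their spatial sum, which defines the averaged radius of exceedances.
\end{remark}

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(a)]
\item Let $\theta\ge4$, $\delta\le c$ and $n\ge(\theta/\delta)^C$. There is a field in setting (S), with $\Theta(v)\le\theta$ for all $v$, that has the following property. Every emulator with $|p'(x)-p(x)|\le\delta$ whenever $1/9\le p(x)\le1/2$ has rank
\[
K\ge c\,\theta^{1/\alpha}\,\delta^{-\max(2,1/\alpha)}\,\frac{\log n}{\log(1/\delta)} .
\]
\item Let $n=2^k$ with $k$ large. There is a field in setting (G), with $\Theta(v)\le C(k\log k)^\alpha$ for $v\ge1/9$, such that every emulator with $d_x(X,X')\le1/100$ whenever $1/9\le p(x)\le1/2$ has rank $K\ge cn$.
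\end{enumerate}
Both bounds remain true if the emulator uses another value of $\alpha_0$ and is followed by an increasing bijection of $[0,\infty)$ at each site.
\end{theorem}

The proof is in Section~\ref{pf:lower}. For fixed $T\ge9$, part (a) matches \eqref{eq:rank} up to a power of $\log(1/\delta)$, so the change of exponent at $\alpha=1/2$ is real. Part (b) shows that total variation requires an extra term that is exponential in $\theta^{1/\alpha}/\log\theta$.

\subsection{Learning an emulator from replicates}
Let $\mathcal P(v,\theta)$ be the class of fields in setting (G) that satisfy $\Theta(v)\le\theta$ and \eqref{eq:marg}, with $\alpha_0$ known. Given $2m$ independent replicates, put $U_{ij}=X_{ij}^{-1/\alpha_0}$. Let $\hat\tau_j$ be the $\lceil mv/2\rceil$th smallest value of $U_{ij}$ among the first $m$ replicates. For a tuning constant $L\ge1$, set $\Delta_j=\hat\tau_j/L$.

\paragraph{Encoder.} Map each of the other $m$ replicates to the code $(\lceil U_{ij}/\Delta_j\rceil)_{j\le n}$.

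\paragraph{Decoder.} Pick one of the $m$ codes, $(k_j)_{j\le n}$, uniformly at random. Draw independent uniform variables $\zeta_j$ on $(0,1)$ and return $\hat X_j=\{\Delta_j(k_j-\zeta_j)\}^{-\alpha_0}$.

\medskip\noindent
Training takes $O(mn)$ operations, and each draw takes $O(n)$. Below, $\hat p$ and $d_x(X,\hat X)$ refer to the law of $\hat X$ given the data.

\begin{theorem}\label{thm:learn}
\begin{enumerate}[(a)]
\item Let $X\in\mathcal P(v,\theta)$, $L=(2\theta/\delta)^{1/\alpha}$ and $m\ge Cv^{-1}\theta^{1/\alpha}\delta^{-2-1/\alpha}\log n$. With probability at least $1-1/n$,
\begin{equation}\label{eq:learn}
|\hat p(x)-p(x)|\le\delta v\quad\text{for every $x$ with }p(x)\le v .
\end{equation}
\item If instead $L=(4\theta/\delta)^{2/\alpha}$ and $m\ge Cv^{-1}\delta^{-2}(L\log n+e^{CL})$, the same holds with $d_x(X,\hat X)$ on the left of \eqref{eq:learn}.
\item Let $\theta\ge4$, $\delta\le1/30$ and $n\ge(\theta/\delta)^C$. Any estimator that satisfies \eqref{eq:learn} with probability at least $1/2$ throughout $\mathcal P(v,\theta)$ uses at least $cv^{-1}\theta^{1/\alpha}\delta^{-2-1/\alpha}\log n$ replicates.
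\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:learn}. In this range of parameters, the minimax error relative to $v$ is thus of order $\{\theta^{1/\alpha}\log n/(mv)\}^{\alpha/(2\alpha+1)}$.

\begin{remark}
The raw data do not have property \eqref{eq:learn}, even when $Y\equiv1$. Let $j_i$ minimize $U_{ij}$, and take $t=2\sum_{i\le m}U_{ij_i}e_{j_i}$, where $e_j$ is the $j$th unit vector. All $m$ replicates exceed this threshold surface, but its true exceedance probability has mean at most $2m/n$. The empirical law therefore needs order $n$ replicates, and emulation gives an exponential gain.
\end{remark}

Finally, the nugget cannot be dropped.

\begin{proposition}\label{prop:nonugget}
For large $n$, there is a family of random vectors $Y\in\{1,2\}^n$ whose fields \eqref{eq:field} lie in $\mathcal P(v,4)$ for all $v$, and whose noise-free fields $(Y_j^{\alpha_0})$ have the following property. Matching all their exceedance probabilities of size at most $1/2$ to within $1/40$ requires, in the worst case, rank at least $cn/\log n$. Estimating them to this accuracy with probability $1/2$ requires at least $cn$ replicates.
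\end{proposition}

\section{Application to standard spatial models}\label{sec:app}
For max-stable fields, Theorems~\ref{thm:upper} and \ref{thm:learn} together give a fitted low-rank model that extrapolates arbitrarily far beyond the data.

\begin{corollary}\label{cor:fit}
In setting (S), suppose that $\Theta(1/2)\le\theta$. From $C\theta^{1/\alpha}\delta^{-2-1/\alpha}\log n$ replicates one can select an untilted XVAE decoder of rank at most $C\theta^{1/\alpha}\kappa(\delta)\log n$ such that, with probability at least $1-1/n$, $|p'(x)-p(x)|\le\delta p(x)$ for every $x$.
\end{corollary}

On a continuous domain $\mathcal S$, the number of sites drops out. Let $W\ge0$ be a sample-continuous process with $\E W(s)=1$ and $2\E\sup W\le\theta$. Consider the max-stable process with a nugget whose exponent function at $s_1,\ldots,s_n$ is $V(t)=\E[\{\sum_jt_jW(s_j)^{1/\alpha}\}^\alpha]$.

\begin{corollary}\label{cor:cont}
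Suppose that $\pi:\mathcal S\to\mathcal S$ takes $n_0\ge2$ values and that $\E\sup|W-W\circ\pi|\le\delta$. Then one untilted XVAE decoder on $\mathcal S$, of rank at most $C\theta^{1/\alpha}\kappa(\delta)\log n_0$, satisfies $|p'(x)-p(x)|\le3\delta p(x)$ for every finite set of sites and every $x$.
\end{corollary}

For Brown--Resnick spectral functions with a power variogram on $[0,1]^D$, Kolmogorov's criterion gives a H\"older norm with finite mean, so $\log n_0=O\{\log(1/\delta)\}$. The rank is then $O\{\kappa(\delta)\log(1/\delta)\}$ on every grid. The spatial dimension and the roughness enter only through the constant.

Light-tailed fields are also covered. Suppose that $Y(s)$ has identical margins and $\E\sup Y<\infty$, as for a continuous stationary log-Gaussian field on a compact domain. Concavity gives $\tau_j(v)\le2v\tau_j(1/2)$. Hence $\Theta(v)\le2\tau_1(1/2)\,\E\sup Y$ in setting (G), for every $v$, every $\alpha$ and every set of sites.

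\section{Concluding remarks}\label{sec:conc}
The nugget is usually introduced to obtain a tractable likelihood. Our results show that it also makes the joint tail compressible and learnable, with a cost governed by the extremal coefficient and only logarithmically by the resolution.

The guarantees concern high threshold surfaces, and they say nothing about the bulk of the field. The basis functions in Theorem~\ref{thm:upper} depend on the target, which favors learning them. We do not show that maximizing the evidence lower bound finds them, or that the selection in Corollary~\ref{cor:fit} can be computed quickly. The constants are not optimized and do not certify a particular fit. Three questions remain open: the exact power of $\log(1/\delta)$ in the rank, adaptation to an unknown $\alpha_0$, and the minimax sample size within setting (S).

\appendix
\numberwithin{equation}{section}
\section{Technical details}
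We repeatedly use $-\log(1-v)\le(2\log2)v\le2v$ for $v\le1/2$, and $\min(1,z)\le2(1-e^{-z})$ for $z\ge0$.

\subsection{Preliminary lemmas}
\begin{lemma}\label{lem:simplex}
If $p(x)\le v$, then $\sum_jt_j/\tau_j(v)\le1$ and $\int(1-e^{-\ip ty})\,\nu({\rm d}y)\le2v$.
\end{lemma}
\begin{proof}
Suppose that $s=\sum_jt_j/\tau_j>1$. Then $t/s$ is a convex combination of the points $\tau_je_j$. By convexity and the positivity of $Y$, $\E e^{-\ip tY}<\E e^{-\ip{t/s}Y}\le1-v$, a contradiction. The integral equals $p(x)$ in setting (G) and $-\log\{1-p(x)\}$ in setting (M).
\end{proof}

\begin{lemma}\label{lem:conc}
Let $P_K$ be the empirical measure of $K$ independent draws from $P$. For $r\ge1$, let $\mathcal G_r$ be a finite family of functions with values in $[0,b_r]$, and let $h_r=r+\log(2|\mathcal G_r|/\beta)$. Set $\mathcal G_0=\{0\}$ and $b_0=h_0=0$. With probability at least $1-\beta$, the following holds simultaneously for all random pairs $(r,g)$ with $g\in\mathcal G_r$. If $\bar g=\E g$ and $u=\E(b_rh_r)/K$, where the expectations are over the pair, then
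\[
|P_K(\bar g)-P(\bar g)|\le\{2uP(\bar g)\}^{1/2}+u .
\]
\end{lemma}
\begin{proof}
For $g\in\mathcal G_r$ we have $P(g^2)\le b_rP(g)$. By Bernstein's inequality,
\[
|P_K(g)-P(g)|\le\{2b_rh_rP(g)/K\}^{1/2}+b_rh_r/K
\]
outside an event of probability $2e^{-h_r}$. These probabilities sum to at most $\beta$. Now average over $(r,g)$ and apply the Cauchy--Schwarz inequality.
\end{proof}

For $\mathcal B\subset\mathbb N_0^n\setminus\{0\}$, let $\psi_{t,\mathcal B}(y)$ be the probability that a vector of independent Poisson variables with means $t_jy_j$ lies in $\mathcal B$. Then $\psi_{t,\mathcal B}(y)\le1-e^{-\ip ty}$, with equality for the \emph{full} set $\mathcal B=\mathbb N_0^n\setminus\{0\}$.

\begin{lemma}\label{lem:transfer}
Let $X$ and $X'$ be built as in \eqref{eq:field} from nonnegative $Y$ and $Y'$. Let $\nu$ and $\nu'$ be the laws of $Y$ and $Y'$ or, if both are infinitely divisible without drift, their L\'evy measures. Put $D_{\mathcal B}=|\nu(\psi_{t,\mathcal B})-\nu'(\psi_{t,\mathcal B})|$. Then $|p(x)-p'(x)|\le D_{\mathcal B}$ for the full set, and $d_x(X,X')\le2\sup_{\mathcal B}D_{\mathcal B}$.
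\end{lemma}
\begin{proof}
The first claim is immediate. Given $Y$, the variables $U_j=X_j^{-1/\alpha_0}$ are the first points of independent Poisson processes with rates $Y_j$. Let $N_j$ count the points in $[0,t_j)$. Given $N$, these points are independent and uniform. So $\min(U,t)$, which determines $\max(X,x)$, is obtained from $N$ by a kernel that does not depend on the law of $Y$. It remains to compare $N$ and $N'$.

In the first case, $\Pr(N\in\mathcal B)=\nu(\psi_{t,\mathcal B})$. In the second, $Y$ is the sum of the points of a Poisson process with intensity $\nu$. By the marking theorem, $N=\sum_{z\ne0}z\,\Pi_z$, where the $\Pi_z$ are independent Poisson variables with means $Q(z)=\nu(\psi_{t,\{z\}})$. Coupling each $\Pi_z$ with $\Pi'_z$ bounds the total variation distance by $\sum_z|Q(z)-Q'(z)|\le2\sup_{\mathcal B}D_{\mathcal B}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:theta}}
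(a) The integral in \eqref{eq:theta} is $\int\phi_\gamma(s\|a\|_v)\,{\rm d}\mu$. For $s\le1$ we have $\phi_\gamma(su)=s^\alpha\phi_{\gamma/s}(u)\le s^\alpha\phi_\gamma(u)$, so the supremum is attained at $s=1$. The same inequality gives $V(s\tau_je_j)\le-s^\alpha\log(1-v)$, and hence \eqref{eq:marg}. Write $Y=\sum_iy_i$, a sum over Poisson points. Then $\|Y\|_v\le\sum_i\|y_i\|_v$, so $\E(1-e^{-s\|Y\|_v})\le\int(1-e^{-s\|y\|_v})\,\nu({\rm d}y)$.

(b) This follows from (a), because $\tau_j^\alpha\int a_j^\alpha\,{\rm d}\mu=-\log(1-v)$.

(c) Let $j(k)$ attain the maximum in $\|a_k\|_v$. Then $\|Y\|_v\le\sum_kZ_k\|a_k\|_v\le\sum_k\tau_{j(k)}Y_{j(k)}$. Apply the subadditivity of $1-e^{-z}$ and \eqref{eq:marg}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
It suffices to obtain the error $C\delta$ in place of $\delta$. Write $\nu=\int\nu_\omega\,\mu({\rm d}\omega)$. In setting (M), $\omega=(a,\gamma)$. In setting (G), $\mu=\nu$ and $\nu_\omega$ is the unit mass at $\omega$. The level $v$ ranges over $2^{-1},\ldots,2^{-H}$.

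\paragraph{Step 1: shells.} Put $\lambda_l=\theta2^{-\alpha l}$, and let $\ell\ge1$ be the least integer with $\lambda_\ell\le\delta$. Then $\lambda_\ell>\delta/2$ and $2^\ell\le2(\theta/\delta)^{1/\alpha}$. For each $v$, define
\[
A_0=\{\|y\|_v\le1\},\quad A_l=\{2^{l-1}<\|y\|_v\le2^l\}\ \ (1\le l\le\ell),\quad A_{\ell+1}=\{\|y\|_v>2^\ell\}.
\]
Let $F_{v,0}(y)=\|y\|_v\ind_{A_0}(y)$, and $F_{v,l}=\ind_{A_l}$ for $l\ge1$. Taking $s=1$ and $s=2^{1-l}$ in \eqref{eq:theta} gives
\begin{equation}\label{eq:mass}
\nu(F_{v,l})\le4v\lambda_l,\qquad0\le l\le\ell+1 .
\end{equation}
We divide the error among the shells $l\le\ell$ by setting
\[
c_l=\{\lambda_l^{1-1/\alpha}\min(1,\lambda_l)\}^{1/3},\qquad D=\sum_{l=0}^\ell c_l,\qquad\delta_l=\delta c_l/D .
\]
The terms with $\lambda_l\ge1$ form a geometric series with sum at most $C$. The others equal $\lambda_l^{(2-1/\alpha)/3}$. Their sum is at most $C$, $C\log(2/\delta)$ or $C\delta^{(2-1/\alpha)/3}$, according as $\alpha>1/2$, $\alpha=1/2$ or $\alpha<1/2$. Thus $D^3\le C\delta^2\kappa(\delta)$.

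Let $\Lambda=\log(nH)$ for part (a), and $\Lambda=\log(nH)+\exp(2^\ell)$ for part (b). We can choose $K\le C\theta^{1/\alpha}\kappa(\delta)H\Lambda$ with
\begin{equation}\label{eq:K}
K\ge\max\{\theta^{1/\alpha}D^3\delta^{-2}H\Lambda,\ H\Lambda,\ 24\delta^{-2}\}.
\end{equation}

\paragraph{Step 2: importance sampling.} Each function $\omega\mapsto\nu_\omega(F_{v,l})/\nu(F_{v,l})$ is a probability density with respect to $\mu$; omit those with a zero denominator. Let $q$ be their mixture, with weights $c_l/(3DH)$ for $l\le\ell$ and $1/(3H)$ for $l=\ell+1$. Give the remaining weight, which is at least $1/3$, to the constant density in setting (G) and to any positive density in setting (M). Draw $\omega_1,\ldots,\omega_K$ independently from $P=q\,{\rm d}\mu$, and put
\[
\nu'=\frac1K\sum_{k=1}^K\frac{\nu_{\omega_k}}{q(\omega_k)} .
\]
For $f\ge0$, the function $g_f(\omega)=\nu_\omega(f)/q(\omega)$ has $P(g_f)=\nu(f)$ and $P_K(g_f)=\nu'(f)$. By \eqref{eq:mass}, for $l\le\ell$,
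\begin{equation}\label{eq:env}
f\le F_{v,l}\quad\text{implies}\quad g_f\le12v\lambda_lDH/c_l\quad\text{almost everywhere}.
\end{equation}

\paragraph{Step 3: reduction to few sites.} Fix $v$ and $l\le\ell$. Given $J\in\{1,\ldots,n\}^r$ and $y\in A_l$, keep each index $i\le r$ independently with probability $\tau_{J_i}y_{J_i}/2^l\le1$. For a collection $\mathcal E$ of nonempty subsets of $\{1,\ldots,r\}$, let $f_{J,\mathcal E}(y)$ be the probability that the kept set lies in $\mathcal E$. Set $f_{J,\mathcal E}=0$ outside $A_l$. Then $f_{J,\mathcal E}\le F_{v,l}$ if $l\ge1$, and $f_{J,\mathcal E}\le rF_{v,0}$ if $l=0$.

Now let $p(x)\le v$ and $t\ne0$. Draw $r$ from the Poisson law with mean $2^l\sum_jt_j/\tau_j$, which is at most $2^l$ by Lemma~\ref{lem:simplex}. Draw $J_1,\ldots,J_r$ independently with probabilities proportional to $t_j/\tau_j$. By Poisson thinning, the numbers of kept indices at the various sites are independent Poisson variables with means $t_jy_j$. Therefore
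\begin{equation}\label{eq:rep}
\ind_{A_l}\psi_{t,\mathcal B}=\E f_{J,\mathcal E},\qquad\text{where }\mathcal E=\Big\{I:\sum_{i\in I}e_{J_i}\in\mathcal B\Big\}.
\end{equation}
The threshold surface enters only through the law of $(r,J)$.

\paragraph{Step 4: concentration.} Let $\mathcal G_r$ consist of the functions $g_f$ with $f=f_{J,\mathcal E}$ and $J$ of length $r$. For part (a) we need only the full set $\mathcal B$, and hence one $\mathcal E$, so $|\mathcal G_r|\le n^r$. For part (b) we take all $\mathcal E$, so $|\mathcal G_r|\le n^r2^{2^r}$. Apply Lemma~\ref{lem:conc} with $\beta=2^{-l-3}/H$. Then $h_r\le C(r+l)\log(nH)$, plus $2^r$ in part (b).

For the Poisson variable of Step 3, $\E r\le2^l$ and $\E2^r\le\exp(2^l)$. Hence $\E h_r\le C2^l\Lambda$, and also $\E(rh_r)\le C\Lambda$ when $l=0$. Since $\lambda_l2^l=\theta^{1/\alpha}c_l^3/\min(1,\lambda_l)$, it follows from \eqref{eq:env} and \eqref{eq:K} that
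\[
u\le\frac{Cv\lambda_l2^lDH\Lambda}{c_lK}\le\frac{Cv\delta_l^2}{\min(1,\lambda_l)} .
\]
By Lemma~\ref{lem:simplex} and \eqref{eq:mass}, $\nu(\ind_{A_l}\psi_{t,\mathcal B})\le4v\min(1,\lambda_l)$. Moreover, $\delta_l\le\delta\le2\min(1,\lambda_l)$. So \eqref{eq:rep} and Lemma~\ref{lem:conc} give
\[
|\nu'(\ind_{A_l}\psi_{t,\mathcal B})-\nu(\ind_{A_l}\psi_{t,\mathcal B})|\le Cv\delta_l ,
\]
simultaneously for all $v$, $l$, $x$ and $\mathcal B$ under consideration, outside an event of probability $1/4$.

For the last shell, $\nu(A_{\ell+1})\le4v\delta$. Apply Lemma~\ref{lem:conc} with $\beta=1/(8H)$ to the single function $g_f$ with $f=F_{v,\ell+1}$, which is at most $12v\delta H$. This gives $\nu'(A_{\ell+1})\le Cv\delta$ for all $v$, outside an event of probability $1/8$. In setting (G), the total mass $w$ of $\nu'$ has mean $1$ and variance at most $3/K$, so $|w-1|\le\delta$ outside an event of probability $1/8$. Fix a sample that avoids all three events. Summing over the shells yields
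\begin{equation}\label{eq:close}
|\nu'(\psi_{t,\mathcal B})-\nu(\psi_{t,\mathcal B})|\le Cv\delta\qquad\text{whenever }p(x)\le v .
\end{equation}

\paragraph{Step 5: the emulator.} Let $w_k=1/\{Kq(\omega_k)\}$. In setting (G), take $a_k=\omega_k$, and let $Z$ be the $k$th unit vector with probability $w_k/w$. Then $\sum_ka_kZ_k$ has law $\nu'/w$, which also satisfies \eqref{eq:close}.

In setting (M), take $(a_k,\gamma_k)=w_k^{1/\alpha}\omega_k$. Since $\phi_\gamma(\ip at)$ is homogeneous of degree $\alpha$ in $(a,\gamma)$, the corresponding XVAE decoder has L\'evy measure $\nu'$.

If $1/T\le p(x)\le1/2$, one of our levels satisfies $p(x)\le v<2p(x)$. Lemma~\ref{lem:transfer} now proves (a) and (b).

In setting (S), use only $v=1/2$. Both integrals in \eqref{eq:close} are homogeneous of degree $\alpha$ in $t$, and so is $V$. Their difference is therefore at most $C\delta V(t)$ for every $t$. This gives (b) for $p(x)\le1/2$. It also gives $|V'-V|\le C\delta V$, which implies (a) for every $x$ by the concavity of $1-e^{-z}$.\qed

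\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:nonugget}}\label{pf:lower}
We use two cases of the greedy (Gilbert) bound on codes. Over $q$ letters there are at least $(\sqrt q/2)^k$ words of length $k$ with pairwise Hamming distance at least $k/2$. Over two letters there are at least $e^{ck}$ words with pairwise distance at least $2k/5$.

Fix a threshold $x_0\in(0,\infty)$, an integer $k$, and $n_1$ sites called \emph{probes}. A \emph{test set} $I$ contains at most $k$ probes and at most one other site. Its threshold surface equals $x_0$ on $I$ and $\infty$ elsewhere.

\begin{lemma}\label{lem:count}
The emulators of rank $K$ whose prior is uniform on $M$ points, repetitions allowed, can be split into at most
\[
\exp\big[C\,n_1M\log(k/\delta)+C(n+M)K\log\{2+M/(K\delta)\}\big]
\]
classes with the following property. Within a class, the laws of the exceedance indicators on any test set differ by at most $\delta/2$ in total variation.
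\end{lemma}
\begin{proof}
Given $Z=z_i$, the sites fail to exceed $x_0$ independently, with probabilities $w_{ij}=\exp(-\ip{b_j}{z_i})$ for some $b_j\in[0,\infty)^K$. A different $\alpha_0$ or a sitewise increasing bijection only rescales the $b_j$. Record $\lfloor4kw_{ij}/\delta\rfloor$ for the probes and $\lfloor4w_{ij}/\delta\rfloor$ for the other sites. Equal records give a distance of at most $k\cdot\delta/(4k)+\delta/4$.

There are at most $(1+4k/\delta)^{n_1M}$ records for the probes. The rest is determined by the signs of the polynomials $\ip{b_j}{z_i}+\log(l\delta/4)$, $1\le l\le4/\delta$. These are at most $4nM/\delta$ quadratics in $(n+M)K$ variables. By the theorem of \citet{warren}, in the form given by \citet{alon}, $s$ quadratics in $d\le s$ real variables have at most $(16es/d)^d$ sign patterns. If $s<d$, they have at most $3^d$.
\end{proof}

Since $e^{-\ip bz}=\int_0^\infty\ind\{\ip bz\le s\}e^{-s}{\rm d}s$, exceedance probabilities are averages of prior probabilities of half-spaces. Half-spaces in $\mathbb R^K$ have Vapnik--Chervonenkis dimension $K+1$, so an empirical measure of size $M$ approximates them all with expected error at most $C\sqrt{K/M}$ \citep{dudley}. Any prior can thus be replaced by one uniform on $M=\lceil CK\delta^{-2}\rceil$ points, at a cost of $\delta/4$ in every $p'(x)$.

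Now let $\mathcal F$ be a family of fields, any two of which differ by more than $3\delta$ in the exceedance probability of some test set. Suppose that each has an emulator of rank at most $K$ that is accurate to $\delta$ on these test sets. The modified emulators lie in distinct classes, so
\begin{equation}\label{eq:count}
\log|\mathcal F|\le CK\{n_1\delta^{-2}\log(k/\delta)+(n+K\delta^{-2})\log(1/\delta)\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We choose $\rho\in(0,1]$ and an odd integer $h$ below. Put $k=\lfloor\{\theta/(4\rho)\}^{1/\alpha}\rfloor\ge1$ and $d=\lfloor\sqrt n\rfloor$. Let $B\in\{0,\ldots,k\}$ have $\Pr(B=b)=\rho/k$ for $b\ge1$. Let $\xi_1,\ldots,\xi_d$ be fair bits, independent of each other and of $B$, and write ${\rm maj}(S)$ for the majority of $(\xi_i)_{i\in S}$.

Take $n_1=kd$ probes, indexed by pairs $(b,i)$. Give every other site $j$ a label $(S_{j1},\ldots,S_{jk})$, whose letters are $h$-element subsets of $\{1,\ldots,d\}$. Let $\mu$ be the law of $(a,0)$, where
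\[
a_{(b,i)}=1+k\ind\{B=b\}\xi_i,\qquad a_j=1+k\sum_{b=1}^k\ind\{B=b\}\,{\rm maj}(S_{jb}).
\]
By Proposition~\ref{prop:theta}(b), $\Theta(v)\le2(1+\rho k^\alpha)\le\theta$.

Define $\lambda$ by $(4\lambda)^\alpha=1/2$, and choose $x_0$ with $x_0^{-1/\alpha_0}=\lambda/k$. For the test set $I=\{j,(1,i_1),\ldots,(k,i_k)\}$ we have $\lambda\le\ip at\le4\lambda$. Hence $1/8\le V(t)\le1/2$ and $1/9\le p(x)\le1/2$. With $g(z)=(1+1/k+z)^\alpha$,
\[
V(t)=\lambda^\alpha\Big[(1-\rho)g(0)+\frac\rho k\sum_{b=1}^k\E g\{\xi_{i_b}+{\rm maj}(S_{jb})\}\Big].
\]
For two fair bits with correlation $r$, the expectation of $g$ at their sum is
\[
\tfrac14\{g(0)+2g(1)+g(2)\}-\tfrac r4\{2g(1)-g(0)-g(2)\},
\]
and the last bracket is at least $\alpha(1-\alpha)/16$. The correlation of $\xi_i$ and ${\rm maj}(S)$ is zero if $i\notin S$. If $i\in S$, it is $\binom{h-1}{(h-1)/2}2^{1-h}\ge1/(2\sqrt h)$.

Suppose that two labels $(S_{jb})$ and $(S'_{jb})$ for site $j$ differ in at least $k/2$ places. In each such place choose $i_b\in S_{jb}\setminus S'_{jb}$. The two values of $p(x)$ then differ by at least $c_0\rho/\sqrt h$, where $c_0\in(0,1)$ depends only on $\alpha$.

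Assume that $\delta\le c_0/4$. If $\alpha\ge1/2$, take $\rho=1$ and let $h$ be the largest odd integer not exceeding $\{c_0/(4\delta)\}^2$. If $\alpha<1/2$, take $h=1$ and $\rho=4\delta/c_0$. In both cases the difference is at least $4\delta$, and
\[
kh\ge c\,\theta^{1/\alpha}\delta^{-\max(2,1/\alpha)} .
\]
If the exponent in $n\ge(\theta/\delta)^C$ is large enough, then $n$ is large and $k,h,1/\delta\le n^{1/20}$. The alphabet has at least $(d/h)^h$ letters, so there is a code of $\exp(ckh\log n)$ labels with distance $k/2$. Assigning its words freely to the $n-kd\ge n/2$ labelled sites gives a family with $\log|\mathcal F|\ge cnkh\log n$.

Suppose that every member has an accurate emulator of rank at most $K$. We may assume that $K\le kh\log n$. Then the right side of \eqref{eq:count} is at most $CKn\log(1/\delta)$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
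Take $n_1=k$ probes, a uniform $\xi\in\{0,1\}^k$, and an independent event $B$ of probability $1/4$. With $R=16(k+1)\log(k+1)$, put $Y_i=1+R\ind_B\xi_i$ at the probes and $Y_j=1+R\ind_B\sigma_j(\xi)$ elsewhere. Choose the Boolean functions $\sigma_j$ freely from a set of $e^{cn}$ functions that pairwise disagree on at least $2/5$ of their inputs. This gives $\exp(cn^2)$ fields. Since $\|Y\|_v\le2v(1+R)$, they have $\Theta(v)\le CR^\alpha$ for $v\ge1/9$.

Let $x_0^{-1/\alpha_0}=1/\{8(k+1)\}$, and test all the probes together with one site $j$. Then $1/9\le p(x)\le3/8$. Given $B$ and $\xi$, the exceedance indicators equal $(\xi,\sigma_j(\xi))$ with probability at least $7/8$, provided $k\ge7$. Consider the event that the indicator at $j$ differs from $\sigma_j$ evaluated at the probe indicators. Given $B$, its probability is at most $1/8$ under $\sigma_j$, and at least $7/20$ under any other label. Given $B^c$, the two probabilities agree. The fields therefore differ by more than $1/20$ on this event.

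There are at most $n$ such test sets, each with $2^{2n}$ events. By Hoeffding's inequality and a union bound, any prior can be replaced by one uniform on $M=\lceil Cn\rceil$ points at a cost of $1/400$ on each event. Lemma~\ref{lem:count} with $\delta=1/100$ gives $cn^2\le Cnk\log k+CnK\log(2+Cn/K)$. Hence $K\ge cn$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonugget}]
For any $Y\in\{1,2\}^n$ we have $\tau_j\le(2\log2)v$, so $\|Y\|_v\le3v$ and the field \eqref{eq:field} lies in $\mathcal P(v,4)$.

We use a family like that of \citet{chier}. Let $k=n_1=\lfloor n/2\rfloor$. Let $B$ be $0$ with probability $1/2$, and uniform on $\{1,\ldots,k\}$ otherwise. Probe $b$ has $Y_b=2$ exactly when $B=b$. Every other site has $Y_j=2$ exactly when $B\in\sigma_j$, where the sets $\sigma_j\subset\{1,\ldots,k\}$ are chosen freely from a binary code with distance $2k/5$. This gives $\exp(cn^2)$ fields.

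If $\sigma_j\ne\sigma'_j$, we may assume that $|\sigma'_j\setminus\sigma_j|\ge k/5$. Take $x_0=1$, and test site $j$ together with all probes outside $\sigma'_j\setminus\sigma_j$. The noise-free exceedance probability is $1/2$ under $\sigma'_j$ and at most $2/5$ under $\sigma_j$. So \eqref{eq:count} with $\delta=1/40$ gives $cn^2\le CK(n\log n+K)$, which is the bound on the rank. An estimate with error $1/40$ identifies the field, and $m$ replicates take at most $2^{mn}$ values. Hence $m\ge cn$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}\label{pf:learn}
\paragraph{Bin widths.} Let $G_j(s)=1-\E e^{-sY_j}$, the distribution function of $U_j=X_j^{-1/\alpha_0}$. By Chernoff's bounds, $v/4\le G_j(\hat\tau_j)\le v$ for all $j$, outside an event of probability $2ne^{-mv/12}\le1/(2n)$. By \eqref{eq:marg}, we then have $12^{-1/\alpha}\tau_j\le\hat\tau_j\le\tau_j$. Condition on such a first half of the sample.

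Let $\tilde U_j=\Delta_j(\lceil U_j/\Delta_j\rceil-\zeta_j)$ be the decoded version of a fresh replicate, with corresponding $\tilde X$ and $\tilde p$. Fix $x$ with $p(x)\le v$, and put
\[
r_j=\lfloor t_j/\Delta_j+\zeta_j\rfloor,\qquad r=\sum_jr_j .
\]
Almost surely, $\tilde U_j<t_j$ if and only if $U_j\le\Delta_jr_j$. Write $t_j/\Delta_j=i_j+f_j$, with $i_j$ an integer and $0\le f_j<1$. Then $r_j-i_j$ is Bernoulli with mean $f_j$. By Lemma~\ref{lem:simplex},
\[
\E r=\sum_jt_j/\Delta_j\le CL,\qquad\E2^r=\prod_j2^{i_j}(1+f_j)\le e^{CL}.
\]

\paragraph{Bias.} Let $w=\|Y\|_v/L\ge\max_j\Delta_jY_j$ and $z=\ip tY$. By Lemma~\ref{lem:simplex}, $z\le\|Y\|_v$. We have
\[
\Pr(\tilde U_j\ge t_j\mid Y)=e^{-i_j\Delta_jY_j}\{1-f_j(1-e^{-\Delta_jY_j})\}.
\]
This is at least $e^{-t_jY_j}$ by Jensen's inequality. It is at most $\exp(-e^{-w}t_jY_j)$, because $1-e^{-s}\ge se^{-s}$. By convexity, $\exp(-e^{-w}z)-e^{-z}\le1-e^{-w}$. Multiplying over $j$ and using \eqref{eq:theta} gives
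\[
0\le p(x)-\tilde p(x)\le\E(1-e^{-w})\le\theta vL^{-\alpha},
\]
which equals $\delta v/2$ in part (a).

Given $Y$, the density of $U_j$ has Lipschitz constant $Y_j^2$, and the density of $\tilde U_j$ is its average over each bin. The conditional total variation distance between $\min(U_j,t_j)$ and $\min(\tilde U_j,t_j)$ is thus at most $t_j\Delta_jY_j^2$. These bounds sum to at most $wz\le\|Y\|_v^2/L$. Therefore
\[
d_x(X,\tilde X)\le\E\min(1,\|Y\|_v/\sqrt L)\le2\theta vL^{-\alpha/2},
\]
which equals $\delta v/2$ in part (b).

\paragraph{Sampling error.} Given $\zeta$, the vector $\min(\tilde U,t)$ is a function of $(\min\{\lceil U_j/\Delta_j\rceil,r_j+1\})_{j\le n}$, which takes $\prod_j(r_j+1)\le2^r$ values. At most $n^r$ vectors $(r_j)$ have sum $r$.

Consider an event for the censored field. By taking its complement if necessary, assume that it entails at least one exceedance. Given $\zeta$, its indicator is a function $g(U)$ from a family $\mathcal G_r$ of size at most $n^r2^{2^r}$ that does not depend on $x$, and $g=0$ if $r=0$. For part (a), the only event is that some exceedance occurs, and $n^r$ functions suffice.

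Let $\bar g$ be the average of $g$ over $\zeta$, and let $P$ be the law of $U$. The event has probability $P_m(\bar g)$ under $\hat X$, and $P(\bar g)\le\tilde p(x)\le v$ under $\tilde X$. Apply Lemma~\ref{lem:conc} with $b_r=1$ and $\beta=1/(2n)$. Simultaneously for all $x$ and all events, the two probabilities differ by at most $\sqrt{2uv}+u$. Here $u\le CL\log n/m$ in part (a), and $u\le C(L\log n+e^{CL})/m$ in part (b). The stated sample sizes make this difference at most $\delta v/2$, which proves (a) and (b).

\paragraph{Lower bound.} Put $\eta=30\delta\le1$, $k=\lfloor\{\theta/(4\eta)\}^{1/\alpha}\rfloor$ and $R=k/v$. Form $k$ disjoint blocks of $\lfloor n/k\rfloor\ge\sqrt n$ sites. Let the set $\sigma$ contain one site from each block, and let it range over a code of size $\exp(ck\log n)$ with distance $k/2$. Set $Y_j=1$ outside $\sigma$. On $\sigma$, set $Y_j=1+RN_j$, with independent Poisson variables $N_j$ of mean $\eta/R$.

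The $U_j$ are then independent, with hazard rate $1+\eta e^{-Rs}$ on $\sigma$ and $1$ elsewhere. The hazard lies in $[1,2]$, so $\tau_j\le(2\log2)v$ and \eqref{eq:marg} holds. Also $\|Y\|_v\le2v+2k\sum_{j\in\sigma}N_j$, and the sum is Poisson with mean $\eta v$. Hence, for $s\le1$,
\[
\E(1-e^{-s\|Y\|_v})\le2vs+\eta v\min(1,2ks)\le(2+2\eta k^\alpha)vs^\alpha\le\theta vs^\alpha .
\]
All these fields therefore lie in $\mathcal P(v,\theta)$.

Let $t$ equal $v/(2k)$ on $\sigma$ and $0$ elsewhere. Then $V_\sigma(t)=v/2+\eta v(1-e^{-1/2})\le v$. For any other codeword $\sigma'$, the second term is at most half as large. Thus both exceedance probabilities are at most $v$, and they differ by at least $\eta v/10=3\delta v$. An estimator that satisfies \eqref{eq:learn} therefore identifies $\sigma$.

The Kullback--Leibler divergence of a law with hazard $1+\varphi\ge1$ and survival function $\bar G$ from the unit exponential law is
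\[
\int_0^\infty\bar G\,\{(1+\varphi)\log(1+\varphi)-\varphi\}\,{\rm d}s\le\frac12\int_0^\infty\varphi^2\,{\rm d}s .
\]
One replicate thus has divergence at most $k\eta^2/(4R)=\eta^2v/4$ from the field with $Y\equiv1$. For $m$ replicates, Fano's inequality gives $ck\log n\le m\eta^2v/4+\log2$. Since $k\ge c(\theta/\delta)^{1/\alpha}$ and $n$ is large, this proves (c).\qed

\subsection{Proofs of Corollaries~\ref{cor:fit} and \ref{cor:cont}}
\begin{proof}[Proof of Corollary~\ref{cor:fit}]
It suffices to obtain the error $C\delta$ for small $\delta$. By Proposition~\ref{prop:theta}(a), $X\in\mathcal P(1/2,\theta)$, so Theorem~\ref{thm:learn}(a) applies with $v=1/2$. The fields in setting (S) with $\Theta(1/2)\le\theta$ have continuous distribution functions, so they contain a sequence that is dense in the uniform distance. Select the first member $X''$ of this sequence with $|\hat p-p''|\le\delta$ on $\{p''\le1/4\}$. On the event \eqref{eq:learn} one exists, because any member within $\delta/2$ of $X$ qualifies.

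On each ray of vectors $t$, consider the point at which $\max(p,p'')=1/4$. There $|p-p''|\le3\delta/2$, so $|V''-V|\le C\delta V$. By homogeneity, this holds everywhere. Now apply Theorem~\ref{thm:upper}(c) to $X''$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
The value $V(t)$ is the expected $\ell^{1/\alpha}$-norm of $(t_j^\alpha W(s_j))_j$. By Jensen's inequality, it is at least $(\sum_jt_j)^\alpha$. By the triangle inequality, replacing $W$ by $W\circ\pi$ changes it by at most $\delta(\sum_jt_j)^\alpha\le\delta V(t)$. The new value is the exponent function at the $n_0$ sites of $\pi(\mathcal S)$, evaluated at the sums of the $t_j$ over the fibers of $\pi$. Apply the proof of Theorem~\ref{thm:upper}(c) at these sites to approximate that function with relative error $\delta$, and extend the basis functions by $a_k(s)=a_k\{\pi(s)\}$. Then $|V'-V|\le3\delta V$, and the claim follows by concavity.
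\end{proof}

\end{document}
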